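# Minimal size of compressed distributed adaptive filters with sparse regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits a sensor must store or send when a network estimates an $s$-sparse parameter from $r$-sparse regressors. Suppose that in each time window the network excites all $2s$-sparse directions at level at least $\alpha$, and the directions in the support of the parameter at level at most $\kappa\alpha$. With these constants known and local computation unrestricted, we construct a deterministic filter whose error is proportional to the noise and the parameter drift. It needs neither independence nor stationarity. Its size is $(rs)^{\frac{\pi}{8}\sqrt\kappa+O(1)}$ bits, up to a factor depending only on $\kappa$ and a power of the word length. When $r\ge s$, $s$ is large in terms of $\kappa$, and the dimension and the windows are large, we prove a lower bound with the same exponent on total memory times settling time. It holds for all filters, even without noise. In the model of Xie and Guo, where $r=3s$, the least size of a quickly settling filter in this regime is therefore $s^{\frac{\pi}{4}\sqrt\kappa+O(1)}$.

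## 1. Introduction

A distributed adaptive filter lets several sensors estimate a parameter that none of them can identify alone (Xie & Guo, 2018). When the dimension $m$ is large, storing and exchanging full estimates is expensive. Sayin and Kozat (2014) and, for dependent data, Gan, Chen and Wang (2026) compress the messages, while the sensors still keep $m$-dimensional states.

For an $s$-sparse parameter one may hope to compress the whole filter. Xu, de Lamare and Poor (2015) proposed this. Xie and Guo (2020) analyzed it for $3s$-sparse regressors, running a consensus algorithm in a dimension of order $s\log(m/s)$. Their error bound contains a term, governed by the restricted isometry constant of the compression matrix, that persists without noise. This leaves a basic question: *how small can a filter be if it must actually find the parameter, and do so quickly?*

Results in neighboring fields do not answer this question. The memory and communication bounds of Shamir (2014), Steinhardt and Duchi (2015) and Braverman et al. (2016) concern independent noisy samples. Thresholding methods work with $O(s\kappa)$ nonzero entries, but they require the condition number to be at most $\kappa$ at that enlarged sparsity (Axiotis & Sviridenko, 2022). The barrier of Lin, Mirrokni and Woodruff (2026) concerns running time and rests on a complexity hypothesis. Damaschke (2013) finds sparse solutions of row-sparse systems by branching, with exact data that are all available in memory.

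In this paper we determine the exponent of the minimal size, with excitation required only at order $2s$.

* Theorem 1 gives a filter whose size depends on $m$ only through the word length. For every fixed $\kappa$, its size is polynomial in $r$ and $s$.
* Theorem 2 gives an unconditional lower bound for all filters in sufficiently high dimension.
* Theorem 3 combines them. For $r=3s$, fixed $\kappa$ and large $s$, in the regime stated there, the optimal size is $s^{\frac\pi4\sqrt\kappa+O(1)}$.

In particular, no fixed polynomial in $s$ and $\log m$ can bound both the size and the number of windows needed to settle for all $\kappa$.

The filter grows a set of candidate coordinates along the observed equations, an idea also present in Damaschke (2013). That about $\sqrt\kappa$ layers should suffice is suggested by the decay of inverses of sparse matrices (Demko, Moss, & Smith, 1984); see also the local solvers of Andoni, Krauthgamer and Pogrow (2019). Here, however, the matrix changes in every window, may be singular, and may have dense columns. We use sine and cosine cutoffs as in IMS localization (Simon, 1983), together with a negative ridge penalty that yields the sharp constant. Data are summarized by leverage sampling (Spielman & Srivastava, 2011) and merge-and-reduce (Bentley & Saxe, 1980). The lower bound is a reduction from set disjointness.

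Section 2 describes the model and the filter, and Section 3 gives the main results. Section 4 constructs the worst-case examples, and Section 5 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2. Problem formulation

### 2.1. Data model

There are $n$ sensors on an undirected graph $\mathcal G$. At time $k$, sensor $i$ observes the *sample* $(\varphi_k^i,y_k^i)$, where

$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \varphi_k^i,\theta_k\in\mathbb R^m. \tag{1}$$

The regressors are $r$-sparse and the parameter is $s$-sparse. Observed numbers are rationals whose numerators and denominators have at most $w$ bits.

Time is divided into windows of length $h$, and we assume $w\ge\log_2(2mnh)$. The $nh$ regressors of window $t$ form the rows of $\Phi_t$, and the corresponding outputs form $Y_t$.

### 2.2. A compressed distributed filter

For a list $\mathcal C$ of samples with positive weights $\omega$, and for $\xi=(\xi_0,x)\in\mathbb R\times\mathbb R^m$, put

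$$R_0(\mathcal C;\xi)=\sum\omega\,(\xi_0y-\varphi^Tx)^2 .$$

For $1\le j\le m$, let $R_j(\mathcal C;\xi)$ be the same sum over the samples with $\varphi_j\ne0$. For a set $A$ of coordinates, let $\mathcal V(A)=\{(\xi_0,x):\operatorname{supp}x\subseteq A\}$. We call $\mathcal C'$ an *$(A,\epsilon)$-summary* of $\mathcal C$ if

$$|R_j(\mathcal C';\xi)-R_j(\mathcal C;\xi)|\le\epsilon R_0(\mathcal C;\xi),\qquad \xi\in\mathcal V(A),\quad 0\le j\le m. \tag{2}$$

Original samples have weight one. Lemma A.1 shows how the network computes a short summary of a window.

The design parameters are $\alpha>0$, $\delta\in(0,1/2]$ and positive integers $L,T$. Put

$$\tau=\frac\delta6,\qquad \epsilon=\frac{\delta^2}{4000\,s(L+1)},\qquad \Gamma=1+\frac{Tr}{\epsilon}.$$

Each coordinate $j$ has a label $d(j)\in\{0,\dots,L+1\}$. Write $A_\ell=\{j:d(j)\le\ell\}$. Only the labels in $A_L$ are stored. Let $x^\circ$ denote the part of $x$ on the coordinates with positive labels.

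**Algorithm 1.** Fix a rooted spanning tree of $\mathcal G$. A *cycle* starts with all labels equal to $L+1$ and consists of $s+1$ *phases*. Each phase starts by resetting all positive labels to $L+1$, and then processes $T$ windows as follows.

1. The root obtains an $(A_L,\epsilon)$-summary of the window. Denote its quadratic forms by $\widehat R_j$, and put $\widehat R(x)=\widehat R_0(1,x)$.
2. Among the $s$-sparse vectors supported in $A_L$, it finds a minimizer $\widetilde x$ of $\widehat R$ and a minimizer $x^\star$ of
$$J(x)=(1+\tau)^3\widehat R(x)-\alpha\|x^\circ\|^2 .$$
If $J$ has no minimizer, it takes $x^\star=0$.
3. It fixes the sets $A_\ell^+=A_\ell\cup\operatorname{supp}x^\star$ and gives label $0$ to $\operatorname{supp}x^\star$. Then, for $0\le\ell<L$, it replaces $d(j)$ by $\min\{d(j),\ell+1\}$ for every $j$ such that
$$\widehat R_j(\xi)>\epsilon\widehat R_0(\xi)\quad\text{for some }\xi\in\mathcal V(A_\ell^+). \tag{3}$$
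4. It broadcasts the new labels.

Each processed window is followed by $\lceil2n/h\rceil$ windows reserved for communication. The output $\widehat\theta$ of the cycle is the vector $\widetilde x$ with the smallest value of $\widehat R(\widetilde x)$ in that cycle. It is stored and broadcast through the summary and labels that determine it, and is held during the next cycle.

### 2.3. Notations and definitions

The norm $\|\cdot\|$ is Euclidean, and constants in $O(\cdot)$ are absolute. For $\kappa\ge1$ we write

$$\Lambda=\frac\pi8\sqrt\kappa .$$

**Definition 1.** A filter has *size* $B\geq1$ if each sensor retains at most $B$ bits between time instants and sends at most $B$ bits to each neighbor per instant. Its estimate is a function of its state. All update and output maps may be arbitrary, time-dependent and randomized.

## 3. The main results

**Assumption 1.** The graph $\mathcal G$ is connected.

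**Assumption 2** (*Sparse cooperative information condition for $\theta$*). In every window under consideration:

(a) $\|\Phi_tu\|^2\ge\alpha\|u\|^2$ for all $2s$-sparse $u$;

(b) $\|\Phi_tu\|^2\le\kappa\alpha\|u\|^2$ whenever $\operatorname{supp}u\subseteq\operatorname{supp}\theta$.

**Remark 1.** A window distinguishes all $s$-sparse parameters exactly when (a) holds for some $\alpha>0$. Part (b) is weaker than the usual restricted upper bound, since it concerns only the true support.

The compressed information condition of Xie and Guo (2020) cannot replace (a). Let the regressors cycle through $e_2,\dots,e_m$, and let their compressed images span the compressed space. Then that condition holds, although $\theta=e_1$ and $\theta=-e_1$ produce identical data.

**Theorem 1.** *Let Assumption 1 hold, and make one of the following choices:*

*(i) $\delta\in(0,1/2]$, $L=\lceil\Lambda/(1-\delta)\rceil$ and $T=\lceil900\kappa(L+1)\delta^{-3}\rceil$, so that $\Gamma=O(rs\kappa^2\delta^{-5})$;*

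*(ii) $\delta=1/2$, $L=s$ and $T=s(s+1)+1$, so that $\Gamma=O(rs^4)$.*

*Then Algorithm 1 has size $O(\Gamma^{L+4}w^5)$, and a cycle lasts $(s+1)T(1+\lceil2n/h\rceil)$ windows. For every $s$-sparse $\theta$ for which Assumption 2 holds in the processed windows of a cycle, the output satisfies*

$$\|\widehat\theta-\theta\|\le\frac{50}{\delta^{3/2}\sqrt\alpha}\,\max_t\|Y_t-\Phi_t\theta\|, \tag{4}$$

*where the maximum is over those windows. With choice (ii), Assumption 2(b) is not needed.*

In the proof we normalize $\alpha=1$. The key step is that a window in which no true coordinate changes its label already contains a good estimate.

**Lemma 1.** *Consider a window satisfying the hypotheses of Theorem 1, with $\|Y-\Phi\theta\|\le\sigma$. Suppose Step 3 changes no label in $S=\operatorname{supp}\theta$. Then some $s$-sparse $z$ supported in $A_L$ satisfies*

$$\|Y-\Phi z\|\le23\delta^{-3/2}\sigma .$$

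*With choice (i), also $\|\theta^\circ\|\le14\delta^{-3/2}\sigma$.*

**Proof.** All labels in this proof are those before Step 3. Let $H_\ell$ be the set of rows having a nonzero entry in some column $j\in S$ with $d(j)>\ell$. Thus $H_0\supseteq\dots\supseteq H_{L+1}=\emptyset$.

If $j\in S$ and $d(j)>\ell+1$, then (3) fails. By (2), the true forms satisfy $R_j\le3\epsilon R_0$ on $\mathcal V(A_\ell^+)$. Summing over these $j$ gives

$$\|(Y-\Phi x)_{H_{\ell+1}}\|\le\eta\|Y-\Phi x\|,\qquad \operatorname{supp}x\subseteq A_\ell^+,\quad0\le\ell\le L, \tag{5}$$

where $\eta=\sqrt{3s\epsilon}$. Our choice of $\epsilon$ ensures $2\eta\sqrt{L+1}\le\tau/3$.

Let $\theta^\ell$ be the part of $\theta$ with label $\ell$, and put

$$\nu=Y-\Phi\theta,\qquad g_\ell=\Phi(\theta^{\ell+1}+\dots+\theta^{L+1}).$$

Obtain $f_\ell$ from $g_\ell$ by setting its entries in $H_{\ell+1}$ to zero. Then $f_\ell$ is supported in $H_\ell\setminus H_{\ell+1}$, so $f_0,\dots,f_L$ are orthogonal.

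Since $g_\ell+\nu$ is the residual of $\theta^0+\dots+\theta^\ell$, (5) gives $\|g_\ell+\nu\|\le\|f_\ell\|+\sigma+\eta\|g_\ell+\nu\|$. Hence, using (5) once more,

$$\|g_\ell+\nu\|\le2(\|f_\ell\|+\sigma),\qquad \|g_\ell-f_\ell\|\le2\eta\|f_\ell\|+2\sigma. \tag{6}$$

With choice (ii), one of the $s+1$ positive labels, say $\ell+1$, does not occur in $S$. Then $f_\ell=0$, and $z=\theta^0+\dots+\theta^\ell$ has residual at most $2\sigma$.

Now consider choice (i). Define

$$F^2=\tfrac14\|f_0\|^2+\sum_{\ell=1}^L\|f_\ell\|^2,\qquad E=\tfrac12\|g_0-f_0\|+\sum_{\ell=1}^L\|g_\ell-f_\ell\|.$$

By (6), $E\le\tau F/3+3L\sigma$. The alternating vector $u=\sum_{\ell\ge1}(-1)^{\ell-1}\theta^\ell$ satisfies $\Phi u=g_0+2\sum_{\ell=1}^L(-1)^\ell g_\ell$. Assumption 2(b) therefore gives $2(F-E)\le\sqrt\kappa\|\theta^\circ\|$, and so

$$F+E\le\tfrac12(1+\tau)\sqrt\kappa\,\|\theta^\circ\|+3L(2+\tau)\sigma. \tag{7}$$

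Let $\phi=\pi/(4L)$, and define real vectors $z,z'$ by

$$z+\mathrm iz'=(1+\mathrm i)\Big(\theta^0+\sum_{\ell=1}^{L+1}e^{\mathrm i(\ell-1)\phi}\theta^\ell\Big).$$

Then $z$ is supported in $S\cap A_L$, the vector $z'-\theta$ is supported on labels at least $2$, and

$$\|z^\circ\|^2+\|z'^\circ\|^2=2\|\theta^\circ\|^2 .$$

Moreover,

$$\Phi(z-\theta)+\mathrm i\Phi(z'-\theta)=(1+\mathrm i)\sum_{\ell=1}^L\big(e^{\mathrm i\ell\phi}-e^{\mathrm i(\ell-1)\phi}\big)g_\ell .$$

Let $\Delta$ be the norm of this complex vector. Since $\phi\sqrt\kappa/2=\Lambda/L\le1-\delta$, (7) yields

$$\Delta\le\sqrt2\,\phi(F+E)\le\sqrt2\big[(1+\tau)(1-\delta)\|\theta^\circ\|+5\sigma\big]. \tag{8}$$

By (2) and Assumption 2(a), $J$ is coercive on each admissible support, so $x=x^\star$ is a true minimizer. Put $e=Y-\Phi x$ and $e'=\Phi(z'-\theta)$. The vector $e'$ is supported in $H_1$, so (5) with $\ell=0$ gives $|e^Te'|\le\tau\|e\|\|e'\|$.

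No label in $S$ changes, so $x^\circ$ and $z'^\circ$ have disjoint supports. Applying Assumption 2(a) to $z'-x$ gives

$$\|z'^\circ\|^2+\|x^\circ\|^2\le\|e+e'-\nu\|^2\le(1+\tau)^2(\|e\|^2+\|e'\|^2)+(1+\tau^{-1})\sigma^2 .$$

On the other hand, $J(x)\le J(z)$ and (2) give

$$(1+\tau)^2\|e\|^2-\|x^\circ\|^2\le(1+\tau)^4\|Y-\Phi z\|^2-\|z^\circ\|^2 .$$

Adding the last two inequalities eliminates $x$:

$$2\|\theta^\circ\|^2\le(1+\tau)^4(\Delta+\sigma)^2+(1+\tau^{-1})\sigma^2 .$$

Take square roots, insert (8), and use $(1+\tau)^3(1-\delta)\le1-\delta/2$. This gives

$$\tfrac\delta2\|\theta^\circ\|\le(6.7+1.81\,\delta^{-1/2})\sigma\le7\delta^{-1/2}\sigma .$$

Finally, (8) gives $\|Y-\Phi z\|\le\Delta+\sigma\le23\delta^{-3/2}\sigma$. ∎

**Proof of Theorem 1.** Let $\sigma$ be the maximum in (4). We first find a window in which some $s$-sparse vector supported in $A_L$ has residual at most $46\delta^{-3/2}\sigma$.

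With choice (ii), the sum of the labels in $S$ starts at no more than $s(s+1)$ and cannot increase within a phase. So Lemma 1 applies to some window of the first phase.

With choice (i), label $0$ is permanent within a cycle. Hence there is a phase in which no coordinate of $S$ newly receives it, and $\theta^\circ$ is constant during that phase. For a window of this phase, let $\theta^\flat$ be the part of $\theta$ whose labels decrease. The quantity $\sum_jd(j)\theta_j^2$ starts at $(L+1)\|\theta^\circ\|^2$ and drops by at least $\|\theta^\flat\|^2$ in each window. So in some window

$$\|\theta^\flat\|^2\le(L+1)\|\theta^\circ\|^2/T .$$

In that window, apply Lemma 1 to $\theta-\theta^\flat$ with $\sigma'=\sigma+\sqrt\kappa\|\theta^\flat\|$. It gives

$$\|\theta^\circ\|\le14\delta^{-3/2}\sigma'+\|\theta^\flat\|\le15\delta^{-3/2}\sigma' .$$

By the choice of $T$, $\sqrt\kappa\|\theta^\flat\|\le\sigma'/2$. Thus $\sigma'\le2\sigma$, and Lemma 1 provides the required vector.

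By (2), the output has true residual at most $1.01\cdot46\,\delta^{-3/2}\sigma$ in its own window. Assumption 2(a), applied to $\widehat\theta-\theta$ in that window, now proves (4).

It remains to bound the size. Regard the $\widehat R_j$ as positive semidefinite matrices on $\mathcal V(A_\ell^+)$. Since the regressors are $r$-sparse, $\sum_{j\ge1}\widehat R_j\preceq r\widehat R_0$. Therefore

$$\sum_{j\ge1}\operatorname{tr}(\widehat R_0^{\dagger}\widehat R_j)\le r(1+|A_\ell^+|).$$

Every $j$ satisfying (3) contributes more than $\epsilon$ to this sum. The sets $A_\ell$ only grow within a phase, so at its end

$$1+|A_{\ell+1}|\le\Gamma(1+|A_\ell|).$$

Also $1+|A_0|\le1+s(s+1)T\le\Gamma^2$, and hence $1+|A_L|\le\Gamma^{L+2}$. Lemma A.1 and $r\epsilon^{-2}\le\Gamma^2$ give the stated size. ∎

**Remark 2** (*Tracking*). Take $\theta=\theta_k$ in (4). The entries of $Y_t-\Phi_t\theta$ are then $v_l^i+(\varphi_l^i)^T(\theta_l-\theta_k)$. The error is thus controlled by the noise and the recent drift, and there is no term proportional to $\|\theta_k\|$. A constant parameter without noise is found exactly in one cycle.

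For fixed $\delta$, the gain $\alpha^{-1/2}$ has the best possible order. Indeed, let the same matrix be repeated and let (a) be tight. Then two parameters at distance $2\sigma/\sqrt\alpha$ can produce the same data under noise of norm $\sigma$.

**Remark 3** (*Stochastic regressors*). The theorem is pathwise, so it also applies under conditional excitation. Suppose that, almost surely, the columns of $\Phi_t$ have squared norms at most $\beta$, and

$$\alpha\|u\|^2\le u^T\,\mathbb E[\Phi_t^T\Phi_t\mid\mathcal F_{t-1}]\,u\le\kappa\alpha\|u\|^2$$

for all $2s$-sparse $u$, where $\{\Phi_t\}$ is adapted to $\{\mathcal F_t\}$. Merge $h'\ge32(s\beta/\alpha)^2\ln(2m^2/\varepsilon)$ consecutive windows.

By the Azuma–Hoeffding inequality, with probability at least $1-\varepsilon$, every entry of the merged Gram matrix is within $h'\alpha/(4s)$ of the sum of its conditional means. On this event Assumption 2 holds for all $s$-sparse $\theta$, with constants $h'\alpha/2$ and $2\kappa+1$. A union bound extends this to a cycle.

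For the converse we ask much less of a filter than (4).

**Definition 2.** Given $\alpha$ and $\kappa$, a filter *settles in $t$ windows* if the following holds whenever $\theta_k\equiv\theta$, there is no noise, and Assumption 2 holds. After $t$ windows, the estimate of sensor 1 satisfies $\|\widehat\theta-\theta\|\le\|\theta\|/3$ with probability at least $2/3$.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $r\ge3$ and $\Lambda\ge10$. One can choose $\alpha>0$ and an integer $N$ in either of these ways:*

*(i) $N=(r-1)^D$, where $D\ge\frac14\min\{s,\Lambda-7\}$, and $D=s$ if $\Lambda\ge s+7$;*

*(ii) $\big(rs/(C\kappa^{15})\big)^{\Lambda-9}\le N\le(rs)^\Lambda$, provided $r\ge s\ge C\kappa^{10}$.*

*For all $m\ge2sN$ and $w\ge C\log(rs)$, every filter that settles in $t$ windows then satisfies the following.*

*(a) If $h\ge6sm$, its size obeys $2ntB\ge c_0N-1$.*

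*(b) Suppose the sensors are split into two groups, each taking at least $3sm$ samples per window. Then in the worst case at least $c_0N-1$ bits pass between the groups, however much memory is available.*

*For $r=3$, case (i) remains true if the filter is only required to work when, in addition, $\|\Phi_tu\|^2\le\frac94\kappa\alpha\|u\|^2$ for all $u\in\mathbb R^m$.*

The proof is in Section 4. The two bounds meet in the model of Xie and Guo.

**Theorem 3.** *Fix $\kappa\ge1$, and let $r=3s$ with $s$ sufficiently large in terms of $\kappa$. Let Assumption 1 hold, and suppose*

$$n\le s,\qquad m\ge s^{\sqrt\kappa},\qquad h\ge6sm,\qquad C\log(mnh)\le w\le s,$$

*where $C$ is a large absolute constant. Let $B^*$ be the least $B$ such that, for every $\alpha>0$, some filter of size $B$ settles in $s^2$ windows. Then*

$$s^{\frac\pi4\sqrt\kappa-22}\le B^*\le s^{\frac\pi4\sqrt\kappa+18}.$$

**Proof.** Use Theorem 1(i) with $\delta=1/(\Lambda+2)$. Then $L\le\Lambda+2$, and both $T$ and $\Gamma/s^2$ are bounded in terms of $\kappa$. A cycle lasts $2(s+1)T\le s^2$ windows. The size is at most $C(\kappa)s^{2\Lambda+12}w^5\le s^{2\Lambda+18}$.

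The lower bound is trivial if $\Lambda\le11$. Otherwise Theorem 2(ii) gives $N\ge c(\kappa)s^{2\Lambda-18}$, and $2sN\le s^{\sqrt\kappa}$ for large $s$. Part (a), with $nt\le s^3$, completes the proof. ∎

**Remark 4.** The exponent saturates as $\kappa$ grows. For $r=3s$ and $\Lambda\ge s+7$, Theorems 1(ii) and 2(i) give $s^{\Theta(s)}$, apart from the factors $w^5$ and $nt$.

The exponential dependence on $\sqrt\kappa$ also holds if $\kappa$ is defined with the largest eigenvalue of the whole Gram matrix. Theorem 1 still applies, and the last sentence of Theorem 2 gives $2^{\Omega(\min\{s,\sqrt\kappa\})}$. We claim the sharp constant only under Assumption 2.

## 4. Worst-case examples

Put $c_\pi=\pi^2/4$. Both examples are linear systems attached to an integer $q$ and to a complete tree with root $o$, depth $D$ and $N$ leaves.

Each vertex $v\ne o$ has a set $U_v$ of $q$ coordinates and a linear form $a_v$. Each vertex has a vector $\psi_v$ of $q$ linear forms, with $\psi_v=0$ at the leaves. For a matrix $P$ specified below, the equations are

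$$\psi_o(u)=\mathbf 1,\qquad \psi_v(u)=a_v(u)\mathbf 1\quad(v\ne o),\qquad Pu=0. \tag{9}$$

For a leaf $*$, let $\theta^*$ be the indicator of the union of the sets $U_v$ on the path to $*$. Delete the equations of $*$, and list the equations of each other leaf once or twice. Let $\Psi$ be the resulting coefficient matrix. We shall verify three properties.

**(P1)** The rows are $r$-sparse. The vector $\theta^*$ has $qD$ nonzero entries and solves the resulting system. If the paths to $*$ and $*'$ share exactly $j$ edges, then $\|\theta^*-\theta^{*'}\|^2\ge q(D-j)$.

**(P2)** $\|\Psi u\|^2\le4\|u\|^2$ if $\operatorname{supp}u\subseteq\operatorname{supp}\theta^*$.

**(P3)** $\|\Psi u\|^2\ge c_\pi\|u\|^2/(k/q+8)^2$ if $u$ has $k$ nonzero entries and $k/q+6\le3\Lambda$.

**Example 1** (*A flow on a tree*). Let each inner vertex have $r-1$ children. Take $q=1$, $P=0$ and one coordinate $u_v=a_v$ for each $v\ne o$. Let $\psi_v$ be the sum of the coordinates of the children of $v$. Then (9) describes a unit flow from the root.

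Property (P1) is immediate, (P2) is the norm bound for differences along a path, and (P3) follows from Lemma A.2. If $r=3$, all absolute row and column sums of $\Psi$ are at most $3$, so $\|\Psi\|^2\le9$.

**Example 2** (*A coded flow*). To raise the branching from $r$ to about $rs$, we encode part of each choice by a Hadamard codeword. Let $\mu=3\Lambda$, and let $Q$ be the least power of two with $Q\ge16\mu^{10}$. Assume $r\ge s\ge2Q^2$. Let $q=Q^e$ be the largest power of $Q$ not exceeding $s/(2Q)$, and let $b=\lfloor r/(2Q)\rfloor$. Then

$$rs/(8Q^3)\le bq\le rs,\qquad bQ+qQ\le r .$$

The children of an inner vertex $v$ are the triples $v'=(v,g,c)$ with $1\le g\le b$ and $c\in\mathbb F_Q^e$. To each pair $(v,g)$ assign a *block* of coordinates $(v,g,i,\beta)$, where $i\in\mathbb F_Q^e$ and $\beta\in\mathbb F_Q$. Define

$$U_{v'}=\{(v,g,i,\langle c,i\rangle):i\in\mathbb F_Q^e\},\qquad \psi_{v,i}(u)=\sum_{g,\beta}u_{v,g,i,\beta}.$$

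Let $\chi_{v'}$ equal $1$ on $U_{v'}$, equal $-1/(Q-1)$ on the rest of its block, and vanish elsewhere. Put $a_{v'}(u)=\chi_{v'}^Tu/q$.

Two distinct sets $U_v$ in the same block meet in exactly $q/Q$ points. Hence $a_v(\mathbf 1_{U_{v'}})$ equals $1$ if $v=v'$ and $0$ otherwise. Also, the $\chi_v$ are orthogonal to each other and to the block indicators.

Let $\Pi$ be the orthogonal projector onto the span of the block indicators. Let $P$ project onto the orthogonal complement of these indicators and all the $\chi_v$. Then $P$ is block diagonal, $P\mathbf 1_{U_v}=0$, and

$$\|u\|^2=\|Pu\|^2+\|\Pi u\|^2+q(1-Q^{-1})\sum_{v\ne o}a_v(u)^2. \tag{10}$$

These facts give (P1).

*Verification of (P2).* For $v$ on the path, let $\bar x_v$ be the mean of $u$ on $U_v$. Then $a_v(u)=\bar x_v$. Put $u'=u-\sum_v\bar x_v\mathbf 1_{U_v}$.

The equations of the vertices on the path contribute at most $4q\sum\bar x_v^2+\|u'\|^2$. The other equations depend only on $u'$. By (10), they contribute at most

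$$\|Pu'\|^2+2q\sum_v a_v(u')^2\le3\|u'\|^2 .$$

Since $\|u\|^2=q\sum\bar x_v^2+\|u'\|^2$, (P2) follows.

*Verification of (P3).* We may assume that no leaf is repeated and that $\|u\|=1$. The plan is to decode $u$ into $q$ ordinary flows.

Let $\mathcal H$ consist of $*$ and all vertices $v\neq o$ for which $\psi_v(u)$ has at least $q/\mu^2$ nonzero entries. Different forms $\psi_{v,i}$ involve disjoint coordinates, so $|\mathcal H|\le\mu^3$. For $v\notin\mathcal H\cup\{o\}$, the Cauchy–Schwarz inequality gives

$$\|\psi_v-a_v\mathbf 1\|^2\ge(1-\mu^{-1})(\|\psi_v\|^2+qa_v^2).$$

For numbers $\zeta=(\zeta_v)_{v\in\mathcal H}$, define

$$\mathcal E(\zeta)=1+\sum_v\|\psi_v\|^2-2\sum_{v\in\mathcal H\setminus\{*\}}\zeta_v\mathbf 1^T\psi_v-q\zeta_*^2 .$$

Using (10) and $\|\Pi u\|^2\le k/(qQ)\le\mu/Q$, we obtain

$$\|\Psi u\|^2\ge(1-\mu^{-1})\big(\mathcal E(a)-\mu/Q\big). \tag{11}$$

For $v\in\mathcal H$, let $U'_v$ be the part of $U_v$ that lies in no other $U_{v'}$ with $v'\in\mathcal H$. Let $x_{v,i}$ be the value of $u$ at the $i$th point of $U_v$ if that point lies in $U_v'$, and zero otherwise. Let $\bar x_v$ be the mean of $x_v$. Let $u^{\rm rest}$ be the part of $u$ outside all the $U_v'$.

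Since $\|\chi_v-\mathbf 1_{U_v'}\|^2\le2\mu^3q/Q$, we have $\sqrt q\,|a_v-\bar x_v|\le\sqrt{2\mu^3/Q}$. Also

$$\sum_v|\mathbf 1^T\psi_v|\le\sqrt{\mu q},\qquad \sqrt q\,|a_*|\le\sqrt2,\qquad\sqrt q\,|\bar x_*|\le1 .$$

Consequently

$$|\mathcal E(a)-\mathcal E(\bar x)|+\mu/Q\le4\mu^2/\sqrt Q\le\mu^{-3}. \tag{12}$$

Expanding the squares shows that

$$\mathcal E(\bar x)=V+\sum_{v\notin\mathcal H}\|\psi_v\|^2+\sum_{v\in\mathcal H\setminus\{*\}}\|\psi_v-\bar x_v\mathbf 1\|^2, \tag{13}$$

where

$$V=\sum_{v\in\mathcal H}\|x_v-\bar x_v\mathbf 1\|^2+\|u^{\rm rest}\|^2 .$$

Now form a forest on the pairs $(v,i)$. For each $v\ne o$ with parent $v^-$, choose a permutation $\pi_v$. Join $(v^-,i)$ to $(v,\pi_v(i))$ by an edge carrying $x_{v,i}$ if $v\in\mathcal H$, and zero otherwise. For each nonzero coordinate $(v,g,i,\beta)$ of $u^{\rm rest}$, attach to $(v,i)$ a pendant edge carrying its value. The outflow of $(v,i)$ is then $\psi_{v,i}$.

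For a uniformly random permutation,

$$\mathbb E\sum_i(x_{v,i}-\psi_{v,\pi_v(i)})^2=\|x_v-\bar x_v\mathbf 1\|^2+\|\psi_v-\bar x_v\mathbf 1\|^2 .$$

By (13), we can therefore choose the permutations so that the squared divergences, at all vertices other than the $(*,i)$, sum to at most $\mathcal E(\bar x)$.

The forest has $q$ trees. Each contains one edge over every $v\ne o$ and one vertex over $*$. Let the flow on tree $\iota$ have norm $z_\iota$ and $k_\iota$ nonzero entries. Then

$$\sum_\iota z_\iota^2=1,\qquad\sum_\iota k_\iota=k,\qquad\sum_\iota(z_\iota-\|\bar x\|)^2\le V\le\mathcal E(\bar x).$$

The last bound follows by comparing each flow with the one that carries $\bar x_v$ over each $v\in\mathcal H$ and zero elsewhere.

Apply Lemma A.2 to each tree, and then Lemma A.3 with $y_\iota=k_\iota+1$ and $K=k/q+1$. This gives $(1+\gamma_K)\mathcal E(\bar x)\ge c_\pi/(K(K+1))$. By (A.1), $\mathcal E(\bar x)\ge c_\pi/y^2$, where $y=k/q+6\le\mu$. Finally, (11) and (12) give

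$$\|\Psi u\|^2\ge(1-y^{-1})^2c_\pi/y^2\ge c_\pi/(y+2)^2,$$

which is (P3).

**Proof of Theorem 2.** Use Example 1 for case (i) and Example 2 for case (ii). Put

$$p=\Big\lceil\frac{s}{q(\Lambda-7)}\Big\rceil,\qquad D=\Big\lfloor\frac{s}{pq}\Big\rfloor,\qquad K=\frac{2s}{pq}+8\le2\Lambda-6 .$$

Writing $s'=s/q$ and $\Lambda'=\Lambda-7$, we have $s'\Lambda'/(s'+\Lambda')<s'/p\le\Lambda'$. In Example 1 this gives the stated bounds on $D$. In Example 2, $s'\ge2Q\ge\Lambda^2$, so $\Lambda-9\le D\le\Lambda$. Since $Q=O(\kappa^5)$, the bounds on $N=(bq)^D$ follow.

*The data.* Take $p$ copies $u^1,\dots,u^p$ of the system. For every coordinate $j$ and all $\iota<\iota'$, add the equation $\varrho(u_j^\iota-u_j^{\iota'})=0$. Here $\varrho$ is a power of two chosen so that $\gamma=p\varrho^2\in[\gamma_K,4\gamma_K)$, with $\gamma_K$ as in Lemma A.3. The new equations contribute $\gamma\sum_\iota\|u^\iota-\bar u\|^2$, where $\bar u$ is the mean of the copies.

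At most $2sN$ coordinates have been used. For each remaining coordinate, add the equation $u_j=0$. All entries are rationals with $O(\log(rs))$ bits. The parameter for a leaf $*$ consists of $p$ copies of $\theta^*$, so it is $s$-sparse.

Let $u$ be $2s$-sparse, with $k_\iota$ nonzero entries in copy $\iota$. Apply (P3) and Lemma A.3 with

$$y_\iota=k_\iota/q+8,\qquad z_\iota=\|u^\iota\|,\qquad z_0=\|\bar u\|.$$

This is legitimate because $3K/2\le3\Lambda$. It proves Assumption 2(a) with $\alpha=c_\pi/(K(K+1))<1$.

By (P2), the upper constant on the true support is at most $4+\gamma$. By (A.1),

$$\frac{4+\gamma}{\alpha}\le\frac{4(K+5)^2}{c_\pi}\le\frac{64\Lambda^2}{\pi^2}=\kappa .$$

So Assumption 2(b) holds. In Example 1 with $r=3$, the upper constant on all vectors is at most $9+\gamma\le\frac94\kappa\alpha$.

*The reduction.* We use the following theorem (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). Two parties hold subsets $X,X'$ of an $N$-element set, with $|X\cap X'|\le1$. Deciding whether the sets intersect, with error probability at most $1/3$, requires $\Omega(N)$ bits of communication, even with shared randomness.

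Identify the ground set with the leaves. In every window, the first party supplies the equations of the leaves outside $X$, together with all equations that belong to no leaf. The second supplies the equations of the leaves outside $X'$. Each supplies at most $3sm$ samples, and all other samples are zero. If $X\cap X'=\{*\}$, these are noise-free data for the parameter of $*$, and Assumption 2 holds.

For (a), give all these samples to sensor 1, with the two parties using the two halves of each window. They simulate the filter by passing the network state at most $2t$ times, at a total cost of $2ntB$ bits.

For (b), each party simulates one group of sensors. They stop and answer "disjoint" if the filter's communication budget is exceeded.

The party holding the final estimate lists the leaves whose parameters it approximates with relative error at most $1/3$. By (P1), the paths to any two such leaves share at least $5D/9$ edges. The list therefore has at most $\sqrt N$ members. With $O(\sqrt N\log N)$ further bits, the parties check whether it contains a member of $X\cap X'$.

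This protocol never errs on disjoint sets, and it succeeds with probability at least $2/3$ otherwise. The simulation must thus cost $\Omega(N)-O(\sqrt N\log N)$ bits. This gives the bound $c_0N-1$ for a small enough $c_0$. ∎

## 5. Concluding remarks

With sparse regressors, a distributed filter can be compressed to a size that depends on the ambient dimension only through the word length. The price is exponential in $\min\{s,\sqrt\kappa\}$. In the regime of Theorem 3, the exponent is determined up to an additive absolute constant.

The results concern memory and communication. Step 2 of Algorithm 1 searches over subsets of $A_L$, and we do not claim that it runs in polynomial time. Time is counted in windows, each of which must contain at least $m/r$ samples. Bound (4) treats noise as a worst-case disturbance and does not exploit the averaging of white noise. It remains open to find the sharp exponent when $r\ll s$, and when the upper excitation bound is imposed on all sparse directions.

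## Appendix. Three auxiliary lemmas

**Lemma A.1.** *Let all sensors know $A$, let $a=|A|+1$, and let $0<\epsilon<1$. The root can obtain an $(A,\epsilon)$-summary of a window within $n$ instants of its end. The procedure is deterministic, and its states and messages have $O(ar\epsilon^{-2}w^5)$ bits.*

**Proof.** Put

$$\epsilon_0=\frac{\epsilon}{2\log_2(2nh)},\qquad K_0=\big\lceil32a\epsilon_0^{-2}\ln(8(m+1)^2)\big\rceil .$$

We first show that every list of at most $2K_0$ samples has an $(A,\epsilon_0)$-summary with at most $K_0$ samples.

On $\mathcal V(A)$, each sample contributes a positive semidefinite matrix of rank at most one to $R_0$. Multiply these matrices on both sides by $(R_0^\dagger)^{1/2}$. Their sum is then a projector, so their traces sum to at most $a$.

Keep the samples whose trace exceeds $4a/K_0$; there are at most $K_0/4$ of them. Keep each other sample independently with probability $1/4$, and multiply its weight by $4$. By Markov's inequality, the total number kept exceeds $K_0$ with probability at most $2/3$.

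The matrix Bernstein inequality (Tropp, 2012) concerns independent centered symmetric $a\times a$ matrices $X_l$. If $\|X_l\|\le\lambda$ and $\|\sum\mathbb EX_l^2\|\le\lambda$, it gives

$$\mathbb P\Big(\Big\|\sum X_l\Big\|\ge\epsilon_0\Big)\le2a\exp\Big(-\frac{\epsilon_0^2}{2\lambda(1+\epsilon_0/3)}\Big).$$

It applies to the error in each $R_j$ with $\lambda=12a/K_0$. A union bound over $0\le j\le m$ gives failure probability at most $1/4$. A suitable sublist therefore exists, and it can be found by a finite search.

Give each new sample rank $0$. Whenever a sensor holds two lists of equal rank, it unites them, reduces the union as above, and increases the rank by one. After the window, each sensor merges its children's lists in the same way and sends the result to its parent.

By induction, a list of rank $l$ summarizes $2^l$ original samples with error at most $(1+\epsilon_0)^l-1$. This is at most $\epsilon$, since $l\le\log_2(nh)$. The union of the root's lists is the required summary. Each sensor retains $O(w)$ lists of at most $K_0=O(a\epsilon^{-2}w^3)$ samples, and each weighted sample takes $O(rw)$ bits. ∎

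The next lemma is a version of the extremal property of paths in Fiedler (1973).

**Lemma A.2.** *Let $u$ be a real flow on the oriented edges of a tree, with $k$ nonzero entries. Let $\operatorname{div}u$ denote inflow minus outflow. For every vertex $*$,*

$$\sum_{v\ne*}(\operatorname{div}u)_v^2\ge c_\pi\|u\|^2/(k+1)^2 .$$

**Proof.** Keep only the edges with nonzero flow. Root each component at $*$ if it contains $*$, and arbitrarily otherwise. Number the $k$ non-root vertices so that descendants come first.

Up to sign, the flow on the edge above vertex $j$ is the sum of the divergences at $j$ and its descendants. Its absolute value is thus at most $\sum_{i\le j}|(\operatorname{div}u)_i|$. The $k\times k$ lower triangular matrix of ones has norm

$$\Big(2\sin\frac{\pi}{4k+2}\Big)^{-1}\le\frac{2(k+1)}\pi ,$$

which proves the claim. ∎

**Lemma A.3.** *Let $K\ge1$ and $\gamma_K=3c_\pi(K+1)/K^2$. Let $y_\iota>0$ be finitely many numbers with mean at most $K$. Let $e_\iota,z_\iota\ge0$ satisfy $e_\iota\ge c_\pi z_\iota^2/y_\iota^2$ whenever $y_\iota\le3K/2$. Then, for every real $z_0$,*

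$$\sum_\iota e_\iota+\gamma_K\sum_\iota(z_\iota-z_0)^2\ge\frac{c_\pi}{K(K+1)}\sum_\iota z_\iota^2 .$$

*Moreover,*

$$(1+\gamma_K)K(K+1)\le(K+5)^2. \tag{A.1}$$

**Proof.** Put $\lambda_\iota=c_\pi K^{-2}\max\{3-2y_\iota/K,0\}$. By convexity of $y^{-2}$, we have $e_\iota\ge\lambda_\iota z_\iota^2$. The $\lambda_\iota$ are at most $3c_\pi/K^2$, and their mean is at least $c_\pi/K^2$.

Write $z_\iota=\bar z+d_\iota$, where $\bar z$ is the mean. The inequality $z_\iota^2\ge\frac K{K+1}\bar z^2-Kd_\iota^2$ gives

$$\sum_\iota e_\iota\ge\frac{c_\pi}{K(K+1)}\sum_\iota\bar z^2-\frac{3c_\pi}{K}\sum_\iota d_\iota^2 .$$

Adding $\gamma_K\sum(z_\iota-z_0)^2\ge\gamma_K\sum d_\iota^2$ proves the first claim. Inequality (A.1) follows by expanding and using $3c_\pi<7.5$. ∎
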